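# Sharp Prohorov Rates for the Nonparametric, Mixed Effects, Maximum Likelihood Estimator in Discrete-Time Abstract Parabolic Systems with Application to the Transdermal Transport of Alcohol

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rate in the Prohorov metric is determined for estimating the distribution of the random parameters in a nonlinear mixed effects model with Gaussian errors. The upper and lower bounds agree up to constants for every number of subjects, number of observations per subject, and noise level. The rate is attained by the nonparametric maximum likelihood estimator as it is computed in practice: on finitely many nodes, with a Galerkin forward model, and with inexact optimization. For an arbitrary continuous error density, exponential consistency is proved without an integrability hypothesis and with subject-dependent inputs. All hypotheses are verified for a parabolic model of transdermal alcohol transport, in which two observations after the onset of the input are necessary and sufficient for identifiability. With $m$ subjects and a bounded number of observations each, the optimal rate in this model is $(\log\log m)^2/\log m$. It reaches its limiting order $m^{-1/4}$ exactly when each subject supplies at least of order $\sqrt m\log m$ observations.

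**Keywords:** Nonparametric maximum likelihood · Mixed effects model · Prohorov metric · Minimax rate · Identifiability · Galerkin approximation · Transdermal alcohol concentration

## 1 Introduction

A wearable alcohol biosensor records transdermal alcohol concentration (TAC), whereas the quantity of clinical interest is breath or blood alcohol concentration (BrAC/BAC). The two are related through diffusion across the epidermis. In dimensionless variables, a standard model is

$$
x_t=q_1x_{\eta\eta}\quad(0<\eta<1),\qquad q_1x_\eta(t,0)=x(t,0),\qquad q_1x_\eta(t,1)=q_2u(t),\tag{1}
$$

$$
x(0,\eta)=0,\qquad y(t)=x(t,0).\tag{2}
$$

Here $u$ is the BrAC and $y$ is the TAC. The diffusivity $q_1$ and the gain $q_2$ vary between subjects. One therefore regards $q=(q_1,q_2)$ as random and estimates its distribution $P_0$ from noisy samples of $y$ for $m$ subjects.

Asserian, Luczak and Rosen [2] studied the nonparametric maximum likelihood estimator (MLE) of $P_0$ in the Prohorov metric framework of Banks and co-workers (see [3]). Their main result, Theorem 2 of [2], is almost sure consistency. It assumes identifiability and an integrability condition, and it rests on the theorem of Kiefer and Wolfowitz [10] for identically distributed observations. They also show that, for fixed data, a subsequence of the computable estimators converges to an MLE. Neither result gives a rate or allows the sample and the discretization to grow together. Consistency in related models was proved by Pfanzagl [13] and by Chafaï and Loubes [4]. Estimation of a single subject's parameter in a fixed discretization of (1)–(2) is treated in [1].

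Rates are known for simpler mixtures, mainly in transport distances. For Gaussian location mixtures, Soloff, Guntuboyina and Sen [15] bound the $W_2$ error of the MLE by $O((\log m)^{-1/2})$. On an interval, Wu and Yang [23] obtain the optimal $W_1$ rate $\log\log m/\log m$. Recently Nguyen, Le, Bariletto and Ho [12] proved a sharp Orlicz–Wasserstein bound of order $(\log\log m/\log m)^{1/2}$ in every dimension. Converted to the Prohorov metric, these bounds give at best $(\log m)^{-1/2}$, up to iterated logarithms. For binomial mixtures, Vinayak et al. [20] prove $W_1$ optimality of the MLE with up to about $m^{2/9}$ trials per subject. The effects of approximate maximization and of a finite grid are studied in [26] and [11].

In this paper we find the exact Prohorov rate, and we show that the fully discrete estimator of [2] attains it. For (1)–(2) with $n$ observations per subject and Gaussian errors of fixed variance, the minimax risk has order

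$$
R(m,n)=\begin{cases}
\dfrac{\log\log m\,\cdot\,\log\big(2(\log m)/n\big)}{\log m}, & 2\le n\le\log m,\\[2mm]
\dfrac{\log n}{\sqrt{n\log m}}, & \log m< n\le\sqrt m\log m,\\[2mm]
m^{-1/4}, & n>\sqrt m\log m .
\end{cases}\tag{3}
$$

The general result, Theorems 2 and 3, covers every parameter dimension and noise level. To our knowledge it is new even for Gaussian location mixtures.

The paper is organized as follows. Section 2 develops the Prohorov metric inequalities we need, and Section 3 defines the model and the estimator. Section 4 treats consistency for general errors. Section 5 proves the matching bounds for Gaussian errors. Section 6 gives uniform estimates for abstract parabolic systems, and Section 7 verifies all hypotheses for (1)–(2). Section 8 contains concluding remarks.

## 2 Prohorov Metric Framework

Let $Q\subset\mathbb R^d$ be compact, and let $\mathcal P(Q)$ be the set of Borel probability measures on $Q$. Write $E^\epsilon$ for the set of points at Euclidean distance less than $\epsilon$ from $E$. The Prohorov metric is

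$$
\rho(P,P')=\inf\{\epsilon>0:\ P(E)\le P'(E^\epsilon)+\epsilon\text{ and }P'(E)\le P(E^\epsilon)+\epsilon\text{ for all Borel }E\}.
$$

It metrizes weak convergence and makes $\mathcal P(Q)$ compact. With $\mathrm{TV}$ denoting total variation distance, the definition gives three facts.

- $\rho\le\mathrm{TV}\le1$.
- If a coupling of $P$ and $P'$ moves at most mass $\beta$ farther than $r$, then $\rho(P,P')\le r+\beta$.
- If $P$ and $P'$ are carried by one $r$-separated set, then $\rho(P,P')\ge\min\{r,\mathrm{TV}(P,P')\}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $Q$ and on the fixed quantities in the assumptions in force.

**Lemma 1.** *Let $0<h\le1/e$, and let $\Lambda\subset Q$ be a closed set with every point of $Q$ within $h$ of $\Lambda$. There are a set $\Lambda_0\subset\Lambda$ of $J\le Ch^{-d}$ points, a Borel map $\pi:Q\to\Lambda_0$ with $|\pi q-q|\le2h$, and a family $\mathcal N\subset\mathcal P(\Lambda_0)$ with $\log|\mathcal N|\le Ch^{-d-1}$, with the following property. For each $P\in\mathcal P(Q)$ there is $\tilde P\in\mathcal N$ such that the image measure $\pi P$ satisfies*

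$$
\pi P\le(1+h)\tilde P,\qquad \mathrm{TV}(\pi P,\tilde P)\le h,\qquad\rho(P,\tilde P)\le3h .
$$

*Proof.* Let $\Lambda_0$ be a maximal $h$-separated subset of $\Lambda$, and let $\pi$ be a nearest point map. Round the weights of $\pi P$ up to multiples of $h/J$. Their sum is then at most $1+h$, and normalizing gives $\tilde P$. There are at most $(J/h+2)^J$ outcomes. ∎

Now let $F:Q\to\mathbb R^n$ satisfy, for some $0<\kappa\le1\le L$,

$$
\kappa|q-q'|\le|F(q)-F(q')|\le L|q-q'|,\qquad q,q'\in Q.\tag{4}
$$

For $P,P'\in\mathcal P(Q)$ put

$$
\Delta(\xi)=\int_Qe^{\mathrm i\langle\xi,F(q)\rangle}\,d(P-P')(q),\qquad\xi\in\mathbb R^n .
$$

Smoothing inequalities for $\rho$ go back to Yurinskii [24], and their logarithmic factor was studied by Zaitsev [25]. For us $n$ will be the number of observations on a subject, so we need a version whose constants do not depend on $n$.

**Lemma 2.** *There is $C=C(Q,\kappa,L)$ such that, for all $K\ge2$,*

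$$
\rho(P,P')\le C\frac{\log K}{K}+K^C\sup_{|\xi|\le K}|\Delta(\xi)| .
$$

*Proof.* Say that a function has type $(B,W)$ if it equals $\int e^{\mathrm i\langle\xi,x\rangle}d\nu(\xi)$ for a complex measure $\nu$ on $\{|\xi|\le B\}$ of total variation at most $W$. When functions are multiplied, the $B$'s add and the $W$'s multiply.

Let $X=F(Q)$. By (4) and volume comparison in $\mathbb R^d$, an $r$-separated subset of $X$ has at most $C$ points in any ball of radius $16r$. For $r\le1$ it has at most $Cr^{-d}$ points in all. Fix a small $\epsilon>0$ and put $\gamma=\epsilon^{d+2}$.

*Step 1: a cutoff on the line.* The trapezoid equal to $1$ on $[-2,2]$ and $0$ outside $[-3,3]$ has an integrable Fourier transform. The probability density proportional to $(\sin 4t/(4t))^{2k}$ has Fourier transform supported in $[-8k,8k]$, and it has mass at most $4^{1-k}$ outside $[-1,1]$. Convolve the two, with $k$ of order $\log(1/\gamma)$. This gives $\chi:\mathbb R\to[0,1]$ of type $(C\log(1/\epsilon),C)$, with $\chi\ge1-\gamma$ on $[-1,1]$ and $\chi(t)\le\gamma$ for $|t|\ge4$.

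*Step 2: a bump on $X$.* Fix $x_0\in X$ and let $r_j=2^j\epsilon$, $j\ge0$. Choose a maximal $r_j$-separated subset $S_j$ of the annulus $\{x\in X:8r_j\le|x-x_0|<16r_j\}$. Then $|S_j|\le C$, and at most $C\log(1/\epsilon)$ of the $S_j$ are nonempty. Define

$$
b_{x_0}(x)=\prod_{j\ge0}\prod_{z\in S_j}\chi\left(\frac{\langle z-x_0,\,x-x_0\rangle}{r_j|z-x_0|}\right).
$$

If $|x-x_0|\le\epsilon$, then $b_{x_0}(x)\ge1-C\gamma\log(1/\epsilon)$. If $x\in X$ and $|x-x_0|\ge8\epsilon$, then $x$ is within $r_j$ of some $z\in S_j$. The corresponding argument of $\chi$ is at least $7$, so $b_{x_0}(x)\le\gamma$. Since $\sum_jr_j^{-1}\le2/\epsilon$, the function $b_{x_0}$ has type

$$
\big(C\epsilon^{-1}\log(1/\epsilon),\ \epsilon^{-C}\big).\tag{5}
$$

*Step 3: an approximate indicator.* Let $E\subset Q$ be Borel, and let $S$ be a maximal $\epsilon$-separated subset of $F(E)$. Greedy coloring splits $S$ into at most $C$ classes, each of them $16\epsilon$-separated. Let $g_l$ be the sum of the $b_{x_0}$ over the $l$th class, and put

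$$
g=1-\prod_l(1-g_l)^2 .
$$

On $X$ we have $0\le g_l\le1+|S|\gamma\le1+C\epsilon^2$, so $0\le g\le1$ there. At each point of $F(E)$ some $g_l$ is within $C\epsilon^2$ of $1$, so $g\ge1-\epsilon$. If $q\notin E^{8\epsilon/\kappa}$, then $g(F(q))\le2|S|\gamma\le\epsilon$.

The function $g$ has type (5) with a larger $C$. Integrating $g\circ F$ against $P-P'$ therefore gives

$$
P(E)\le P'(E^{8\epsilon/\kappa})+2\epsilon+\epsilon^{-C}\sup\{|\Delta(\xi)|:|\xi|\le C\epsilon^{-1}\log(1/\epsilon)\},
$$

and the same holds with $P$ and $P'$ exchanged. For large $K$, take $\epsilon=C'(\log K)/K$ with $C'$ large. For bounded $K$ the lemma follows from $\rho\le1$. ∎

Since $X$ is bounded, smallness of $\Delta$ near the origin extends to higher frequencies. This is an instance of stable analytic extrapolation (compare [6]).

**Lemma 3.** *Let $\lambda,b>0$, and suppose $|\Delta(\xi)|\le e^{-\lambda}$ for $|\xi|\le b$. With $K=\lambda/\log(1+\lambda/b)$,*

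$$
\rho(P,P')\le C\frac{\log(2+K)}K+(2+K)^Ce^{-\lambda/2}.
$$

*Proof.* We may assume that $K$ is large. If $\lambda\le b$, then $K/2\le b$, and Lemma 2 applies with $K/2$.

Let $\lambda>b$, so that $k=\lfloor K/2\rfloor\le\lambda$. Translating $F$ does not change $|\Delta|$, so assume $|F|\le R:=1+L\operatorname{diam}Q$. For a unit vector $\theta$, the $(k+1)$st derivative of $t\mapsto\Delta(t\theta)$ is bounded by $2R^{k+1}$. Interpolate this function at the nodes $jb/k$, $0\le j\le k$, and put $t_0=k/(e^2R)$.

For $b\le t\le t_0$, the absolute values of the Lagrange polynomials sum to at most

$$
\sum_{j=0}^k\frac{(kt_0/b)^k}{j!(k-j)!}\le\Big(\frac{2et_0}b\Big)^k\le\Big(\frac\lambda b\Big)^k\le e^{\lambda/2}.
$$

The interpolation remainder is at most $2(Rt_0)^{k+1}/(k+1)!\le2e^{-K/2}$. Hence $|\Delta(\xi)|\le e^{-\lambda/2}+2e^{-K/2}$ for $|\xi|\le t_0$. Since $cK\le t_0\le K$, Lemma 2 applied with $t_0$ completes the proof. ∎

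## 3 The Mathematical Model

For subject $i$, the dynamics, input and sampling times determine a known continuous output map $y_i:Q\to\mathbb R^{n_i}$. We observe

$$
Y_i=y_i(q_i)+e_i,\qquad i=1,\dots,m .
$$

The parameter vectors $q_i$ have law $P_0$, the coordinates of the $e_i$ have a known continuous Lebesgue density $\varphi$, and all these variables are independent. Put $n=\max_in_i$ and $F_i=y_i/\sqrt n$, and define

$$
f_i(v;q)=\prod_{k=1}^{n_i}\varphi(v_k-y_{k,i}(q)),\qquad f_{i,P}=\int_Q f_i(\cdot\,;q)\,dP(q),\qquad\mathcal L(P)=\prod_{i=1}^mf_{i,P}(Y_i).
$$

In computation, $y_i$ is replaced by a continuous approximation $y_i^N$, which defines $F_i^N$, $f_i^N$ and $\mathcal L^N$. The measure is restricted to a closed set $\Lambda\subset Q$, typically a set of $M$ nodes. Both choices are nonrandom. A single number will measure all sources of error.

**Definition.** Let $m^{-1/(d+2)}\le h<1$. An estimator $\hat P\in\mathcal P(\Lambda)$ is an *$h$-approximate MLE* if

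$$
\max_{q\in Q}\operatorname{dist}(q,\Lambda)\le h,\qquad\max_{i,q}|F_i^N(q)-F_i(q)|\le h,\qquad\mathcal L^N(\hat P)\ge e^{-mh^2}\max_{P\in\mathcal P(\Lambda)}\mathcal L^N(P).\tag{6}
$$

The exact MLE is included, with $\Lambda=Q$, $y_i^N=y_i$ and $h=m^{-1/(d+2)}$. We write $\ell=\log(1/h)$ throughout. Because $m\ge h^{-d-2}$, the family in Lemma 1 satisfies

$$
\log|\mathcal N|\le Cmh.\tag{7}
$$

Each of Theorems 1–3 states which of the following assumptions it uses.

**A1. (Compactness)** For some $\bar n$, the maps $y_i$ lie in a fixed compact subset $\mathcal Y$ of the disjoint union of the spaces $C(Q;\mathbb R^k)$, $k\le\bar n$. Every member of $\mathcal Y$ is injective.

**A2. (Stability)** Every $F_i$ satisfies (4), and every $F_i^N$ is $L$-Lipschitz.

**A3. (Gain direction)** $Q$ has nonempty interior and contains a fixed segment $\{q^\circ+tv:|t|\le1\}$, $v\ne0$, on which every $y_i$ is affine.

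Assumption A3 is needed only for the lower bound. Its affineness condition holds in any linear system in which one parameter is an input gain.

## 4 Existence and Consistency of the Maximum Likelihood Estimator

The function $\mathcal L^N$ is jointly continuous in the measure and the data, and $\mathcal P(\Lambda)$ is compact. A measurable maximizer therefore exists, as in [2, Theorem 1].

If $\varphi$ has zeros, a discretized likelihood can vanish identically, and that event must be excluded. It has probability zero when $\varphi>0$, and also for the exact MLE.

**Theorem 1.** *Assume A1. The following bounds hold uniformly over $P_0\in\mathcal P(Q)$ and over $h$-approximate MLEs $\hat P$.*

*(a) For every $\epsilon>0$ there is $c>0$ such that, if $h\le c$,*

$$
\Pr\{\rho(\hat P,P_0)>\epsilon,\ \mathcal L^N(\hat P)>0\}\le e^{-cm}.
$$

*(b) Suppose also that A2 holds, that $\varphi$ is Hölder continuous on $\mathbb R$, and that $\int|v|^\beta\varphi(v)\,dv<\infty$ for some $\beta>0$. If $h\le c$, then*

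$$
\Pr\{\rho(\hat P,P_0)>C(\log\ell)^2/\ell,\ \mathcal L^N(\hat P)>0\}\le e^{-\sqrt m/4}.
$$

*Proof.* We compare $\hat P$ with a midpoint, following the concavity argument of Pfanzagl [13].

Fix $\theta\in(0,1)$. Choose $R\ge1$ with $\Pr(|Y_i|>R)\le\theta/2$ for all $i$ and $P_0$, and put $\gamma=\theta/(2(2R)^{\bar n})$. The sets $D_i=\{v:|v|\le R,\ f_{i,P_0}(v)\ge\gamma\}$ then satisfy $\Pr(Y_i\notin D_i)\le\theta$.

The family $\mathcal Y$ is bounded and equicontinuous, and $\varphi$ is uniformly continuous on bounded sets. In the notation of Lemma 1, it follows that for all sufficiently small $h$,

$$
|f^N_{i,P}(v)-f_{i,\tilde P}(v)|+|f^N_{i,\pi P_0}(v)-f_{i,P_0}(v)|\le\theta\gamma/2\qquad(|v|\le R),\tag{8}
$$

uniformly in $i$, $P$ and $P_0$. We also require $h\le c\theta^2$ with $c$ small.

For $a,b\ge0$ let $T(a,b)=(b-a)/(a+b)$, with $T(0,0)=0$. Then $|T|\le1$, and whenever the denominators are positive,

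$$
T(a,b)\le\log\frac{a+b}{2a},\qquad|T(a',b')-T(a,b)|\le\frac{2(|a-a'|+|b-b'|)}{a+b}.
$$

Suppose $\mathcal L^N(\hat P)>0$. Applying (6) with the competitor $(\hat P+\pi P_0)/2$ gives

$$
\sum_iT\big(f^N_{i,\hat P}(Y_i),f^N_{i,\pi P_0}(Y_i)\big)\le mh^2 .
$$

Write $T_i(P)=T(f_{i,P}(Y_i),f_{i,P_0}(Y_i))$, and let $\tilde P\in\mathcal N$ correspond to $\hat P$. By (8),

$$
\frac1m\sum_iT_i(\tilde P)\le h^2+\theta+\frac2m\#\{i:Y_i\notin D_i\}.
$$

For each fixed $P$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\,T_i(P)=\frac12\int\frac{(f_{i,P}-f_{i,P_0})^2}{f_{i,P}+f_{i,P_0}}\ge\frac14\|f_{i,P}-f_{i,P_0}\|_1^2 .
$$

By Hoeffding's inequality and (7), there is an event of probability at most $(|\mathcal N|+1)e^{-m\theta^2/2}\le e^{-m\theta^2/4}$ outside which two things hold. At most $2\theta m$ indices have $Y_i\notin D_i$, and $m^{-1}\sum_i(\mathbb ET_i(P)-T_i(P))\le\theta$ for all $P\in\mathcal N$. Outside that event,

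$$
\min_i\|f_{i,\tilde P}-f_{i,P_0}\|_1^2\le28\theta.\tag{9}
$$

There is $b>0$ such that the characteristic function of an error vector of any length $k\le\bar n$ has modulus at least $1/2$ on $\{|\xi|\le b\}$.

(a) Suppose $P$ and $P'$ give the same observation density for some $y\in\mathcal Y$. The characteristic functions of their images under $y$ then agree on this ball. Being entire, they agree everywhere, and injectivity of $y$ gives $P=P'$.

By Scheffé's lemma, the observation density depends continuously in $L^1$ on $(y,P)$. By compactness, the $L^1$ distance between the two densities is bounded below on $\{y\in\mathcal Y,\ \rho(P,P')\ge\epsilon/2\}$. For small $\theta$, (9) therefore forces $\rho(\tilde P,P_0)<\epsilon/2$. Also $\rho(\hat P,\tilde P)\le3h\le\epsilon/2$ for small $h$.

(b) We can take $R=C\theta^{-1/\beta}$. A Hölder density is bounded, so the left side of (8) is at most $Ch^\alpha$, where $\alpha$ is the Hölder exponent. Hence $\theta=h^a$ is admissible for some fixed $a\in(0,1/4]$ and all small $h$. For this choice $m\theta^2\ge\sqrt m$.

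Take $F=F_i$ for a minimizing index in (9). Then $|\Delta(\xi)|\le2\sqrt{28\theta}\le e^{-a\ell/4}$ for $|\xi|\le b$. Lemma 3 applies with $K$ of order $\ell/\log\ell$ and gives the claim. ∎

By the Borel–Cantelli lemma, part (a) gives almost sure consistency whenever $h\to0$ and the maximized likelihood is positive. No relation between the growth of $m$, $M$ and $N$ is needed. For a fixed $P_0$, the proof of (a) works with injectivity replaced by identifiability of that $P_0$ for each $y\in\mathcal Y$. In particular, when subjects share one design, the integrability hypothesis of [2, Theorem 2] can be dropped.

## 5 Optimal Convergence of the Finite Dimensional Approximations

In this section the errors are $N(0,\sigma^2)$ and $n$ is unrestricted. Define

$$
s=\frac\sigma{\sqrt n},\qquad K=\frac{\ell}{\log(1+s\sqrt\ell)},\qquad\Psi(h,s)=\min\Big\{1,\ h+\frac{\log(2+K)}K\Big\}.\tag{10}
$$

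No constant below depends on $m$, $n$, $\sigma$ or $h$.

### 5.1 The Upper Bound

**Theorem 2.** *Assume A2. There is $C=C(Q,\kappa,L)$ such that every $h$-approximate MLE satisfies*

$$
\sup_{P_0\in\mathcal P(Q)}\mathbb E\,\rho(\hat P,P_0)\le C\,\Psi(h,s).
$$

The proof has two parts. For very small $s$ we couple $\hat P$ with the empirical distribution of the unobserved $q_i$. This uses Cover's inequality for one EM step [5] and a lower bound on fitted likelihoods in the spirit of Jiang and Zhang [9]. For the remaining $s$ we combine a likelihood ratio argument (compare [21]) with Lemma 3.

*Proof.* Since $\rho\le1$, we may assume $h$ is smaller than any given constant. Take $\Lambda_0,J,\pi,\mathcal N$ from Lemma 1. Write $Y_i/\sqrt n=F_i(q_i)+sZ_i$, with $Z_i$ standard normal.

*Step 1: the noise.* Let

$$
W_i=\sup_{q,q'\in Q}\frac{|\langle Z_i,F_i^N(q)-F_i(q')\rangle|}{|q-q'|+h}.
$$

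The vector $(F_i^N(q)-F_i(q'))/(|q-q'|+h)$ has norm at most $L$ and is $C/h$-Lipschitz on $Q^2$. For $r\le L$, its range is therefore covered by $(C/(hr))^{2d}$ balls of radius $r$. Dudley's entropy bound and Gaussian concentration (see [19]) give

$$
\mathbb EW_i\le C\sqrt\ell,\qquad\Pr(W_i>C_1\sqrt\ell)\le h.\tag{11}
$$

*Step 2: a coupling bound.* We show that, for every $s$,

$$
\mathbb E\rho(\hat P,P_0)\le Ct,\qquad t:=h+s\sqrt\ell.\tag{12}
$$

Let $\Pi_i(dq)=f_i^N(Y_i;q)\hat P(dq)/f^N_{i,\hat P}(Y_i)$, and let $P^+=m^{-1}\sum_i\Pi_i$. By (6), Jensen's inequality and Pinsker's inequality,

$$
mh^2\ge\log\frac{\mathcal L^N(P^+)}{\mathcal L^N(\hat P)}=\sum_i\log\int\frac{dP^+}{d\hat P}\,d\Pi_i\ge m\int\log\frac{dP^+}{d\hat P}\,dP^+\ge2m\,\mathrm{TV}(P^+,\hat P)^2 .
$$

Thus $\rho(\hat P,P^+)\le h$.

Let $P_*$ be uniform on $\Lambda_0$. Let $I$ be the set of indices with $f^N_{i,P_*}(Y_i)\ge(e/h)f^N_{i,\hat P}(Y_i)$. Applying (6) with the competitor $(1-h)\hat P+hP_*$ gives $|I|+m\log(1-h)\le mh^2$. Hence $|I|\le3mh$, and

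$$
f^N_{i,\hat P}(Y_i)\ge\frac h{eJ}\,f_i^N(Y_i;\pi q_i),\qquad i\notin I.\tag{13}
$$

Fix $i\notin I$ with $W_i\le C_1\sqrt\ell$. For $q\in Q$ put $r=|q-q_i|$ and $v=F_i^N(q)-F_i(q_i)$. Then

$$
\log\frac{f_i^N(Y_i;q)}{f_i(Y_i;q_i)}=\frac{\langle Z_i,v\rangle}s-\frac{|v|^2}{2s^2},
$$

where $\kappa r-h\le|v|\le Lr+h$ and $|\langle Z_i,v\rangle|/s\le C_1t(r+h)/s^2$. At $q=\pi q_i$ this logarithm is at least $-Ct^2/s^2$. For $r\ge At$, with $A$ a large constant, it is at most $-\kappa^2r^2/(16s^2)$. Using (13) and $t^2/s^2\ge\ell$, we obtain for large $A$

$$
\Pi_i\{q:|q-q_i|>At\}\le\frac{eJ}h\exp\Big(-\Big(\frac{\kappa^2A^2}{16}-C\Big)\frac{t^2}{s^2}\Big)\le h .
$$

The measure $m^{-1}\sum_i\Pi_i\otimes\delta_{q_i}$ couples $P^+$ with $P_m=m^{-1}\sum_i\delta_{q_i}$. Together with (11) and $|I|\le3mh$, this gives $\mathbb E\rho(P^+,P_m)\le At+5h$. Finally, as in Dudley [7],

$$
\mathbb E\rho(P_m,P_0)\le4h+\mathbb E\,\mathrm{TV}(\pi P_m,\pi P_0)\le4h+\sqrt{J/m}\le Ch .
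$$

This proves (12).

*Step 3: small noise.* Let $a\in(0,1/8]$ be a constant, to be fixed in Step 4, and suppose $s\le h^a$. Then $s\sqrt\ell\le1$ for small $h$, and $K\ge\sqrt\ell/s\ge h^{-a}$. Hence

$$
\frac{\log(2+K)}K\ge\frac{a\ell}K=a\log(1+s\sqrt\ell)\ge\frac a2s\sqrt\ell .
$$

In this case the theorem follows from (12).

*Step 4: the remaining noise levels.* Suppose $s>h^a$. For $|q-q'|\le2h$, expanding the squares gives

$$
|\log f_i^N(Y_i;q)-\log f_i(Y_i;q')|\le\zeta_i:=\frac{3hW_i}s+\frac{Ch}{s^2}.
$$

By (11), $\mathbb E\zeta_i\le Ch^{1/2}$. Let $\tilde P\in\mathcal N$ correspond to $\hat P$. Comparing in turn $\mathcal L(\tilde P)$, $\mathcal L(\pi\hat P)$, $\mathcal L^N(\hat P)$, $\mathcal L^N(\pi P_0)$ and $\mathcal L(P_0)$, we find

$$
\log\frac{\mathcal L(\tilde P)}{\mathcal L(P_0)}\ge-2mh-2\sum_i\zeta_i .
$$

Put $\theta=h^{1/4}$. By Markov's inequality, the right side is at least $-m\theta$ with probability at least $1-Ch^{1/4}$.

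Consider a fixed $P\in\mathcal N$ with $\|f_{i,P}-f_{i,P_0}\|_1^2\ge8\theta$ for all $i$. Then $\int\sqrt{f_{i,P}f_{i,P_0}}\le1-\theta$ for all $i$. Markov's inequality for the square root of the likelihood ratio gives

$$
\Pr\{\mathcal L(P)\ge e^{-m\theta}\mathcal L(P_0)\}\le e^{-m\theta/2}.
$$

By (7), $|\mathcal N|e^{-m\theta/2}\le h$ for small $h$. So with probability at least $1-Ch^{1/4}$, some index $i$ satisfies

$$
\|f_{i,\tilde P}-f_{i,P_0}\|_1\le\sqrt{8\theta}\le h^{1/10}.
$$

For $F=F_i$ and the pair $(\tilde P,P_0)$, taking characteristic functions gives

$$
|\Delta(\xi)|\le h^{1/10}e^{s^2|\xi|^2/2}\le e^{-\ell/20}\qquad\text{for }|\xi|\le\frac{\sqrt\ell}{20s}.
$$

With these values, the quantity called $K$ in Lemma 3 is $1/20$ of the $K$ in (10). Therefore

$$
\mathbb E\rho(\hat P,P_0)\le C\frac{\log(2+K)}K+(2+K)^{C_2}h^{1/40}+Ch^{1/4},
$$

where $C_2$ does not depend on $a$. For small $h$ we have $2+K\le2+2\max\{\ell,\sqrt\ell/s\}\le h^{-2a}$. Choose $a=1/(80(C_2+1))$. The last two terms are then at most $Ch^{2a}\le C/K$. ∎

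### 5.2 The Lower Bound

**Theorem 3.** *Assume A2 and A3. For all $m\ge2$, $n\ge1$ and $\sigma>0$,*

$$
\inf_{\check P}\ \sup_{P_0\in\mathcal P(Q)}\mathbb E\,\rho(\check P,P_0)\ge c\,\Psi\big(m^{-1/(d+2)},s\big),
$$

*where the infimum is over all estimators. Consequently $\Psi(m^{-1/(d+2)},s)$ is the exact order of the minimax risk, and every $m^{-1/(d+2)}$-approximate MLE attains it.*

We use the methods of Assouad and Le Cam (see [18]). The second step matches moments by Chebyshev extrapolation across a gap, a device found in [22]; see also [12]. It then applies the Hermite bound used in [23]. To obtain the factor $\log K$, we balance the width of the gap against the mass that it isolates.

*Proof.* Put $h=m^{-1/(d+2)}$, so that $\ell=(\log m)/(d+2)\ge c$.

*Step 1: the term $h$.* Let $J=\lceil h^{-d}\rceil$ and $\gamma=c_1h$. If $c_1\le1/4$ is small enough, $Q$ contains $2J$ points that are $\gamma$-separated. Arrange them in pairs. For $\zeta\in\{-1,1\}^J$, let $P_\zeta$ give the $j$th pair the masses $(1\pm\gamma\zeta_j)/(2J)$. With $d_H$ denoting Hamming distance,

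$$
\rho(P_\zeta,P_{\zeta'})\ge\gamma\,d_H(\zeta,\zeta')/J .
$$

If $d_H(\zeta,\zeta')=1$, the Kullback–Leibler divergence between the laws of $(q_1,\dots,q_m)$ is at most $3m\gamma^2/J\le1/2$. The laws of the data are then within $1/2$ in total variation. Assouad's lemma bounds the risk below by $\gamma/8$.

If $K>m$, then $\log(2+K)/K\le Ch$ and the proof is complete. Assume from now on that $K\le m$.

*Step 2: two measures with equal moments.* Let $k\ge1$ and $0<\epsilon\le1/2$. Let $t_0,\dots,t_k$ be the extreme points of the Chebyshev polynomial $T_k$, transplanted to $[\epsilon^2,1]$. Let $p_j$ be the value at $0$ of the $j$th Lagrange polynomial for these nodes. The $p_j$ alternate in sign, so

$$
\sum_j|p_j|=T_k\Big(\frac{1+\epsilon^2}{1-\epsilon^2}\Big)\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^k\le e^{3k\epsilon}.
$$

The signed measure

$$
\delta_0-\tfrac12\sum_jp_j\big(\delta_{\sqrt{t_j}}+\delta_{-\sqrt{t_j}}\big)
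$$

annihilates all polynomials of degree at most $2k$. Normalize its positive and negative parts to probability measures $\nu_+$ and $\nu_-$ on $[-1,1]$. They share their first $2k$ moments, $\nu_+\{0\}\ge e^{-3k\epsilon}$, and $\nu_-((-\epsilon,\epsilon))=0$.

For $b\in(0,1]$, let $P_\pm$ be the images of $\nu_\pm$ under $t\mapsto q^\circ+btv$. Testing the definition of $\rho$ on $E=\{q^\circ\}$ gives

$$
\rho(P_+,P_-)\ge\min\{|v|b\epsilon,\ e^{-3k\epsilon}\}.\tag{14}
$$

*Step 3: the two data distributions are close.* Put

$$
w=s\sqrt\ell,\qquad b=\min\{1,w\},\qquad\Theta=e\max\{1,w\},\qquad k=\lceil AbK\rceil,\qquad a=L|v|b/s,
$$

with $A=\max\{3(d+2),e^2L^2|v|^2\}$. Since $\log(1+w)\le b\log\Theta$ and $Ks^2=w^2/\log(1+w)\ge w$, we have

$$
k\log\Theta\ge A\ell,\qquad ea^2/(2k)\le1/\Theta .
$$

By A3, after a translation and a rotation only one coordinate of $Y_i/\sigma$ depends on $t$. That coordinate has law $N(a_it,1)$ with $0\le a_i\le a$. The density of $N(\mu,1)$ relative to $N(0,1)$ is $\sum_j\mu^jH_j/j!$, where the Hermite polynomials $H_j$ are orthogonal with squared norms $j!$. By the Cauchy–Schwarz inequality and the equality of moments,

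$$
\|f_{i,P_+}-f_{i,P_-}\|_1^2\le4\sum_{j\ge2k}\frac{a^{2j}}{j!}\le4\sum_{j\ge2k}\Theta^{-j}\le8e^{-2A\ell}\le8m^{-6}.
$$

The laws of the full data set are thus within $\sqrt2m^{-2}\le1/2$ in total variation. Le Cam's method bounds the risk below by $\rho(P_+,P_-)/4$.

*Step 4: the gap.* If $w\ge1$, then $k\ge\max\{1,K\}$. If $w<1$, then $k\ge bK\ge\ell$, while $K\le m$. In both cases $\log(2+K)\le Ck$ and $k/b\le AK+1/b\le C(1+K)$.

We may therefore take $\epsilon=c_0\log(2+K)/k\le1/2$, with a small constant $c_0\le1/6$. Then (14) gives

$$
\rho(P_+,P_-)\ge c\min\Big\{\frac{\log(2+K)}{1+K},\ (2+K)^{-1/2}\Big\}\ge c\min\Big\{1,\frac{\log(2+K)}K\Big\}.
$$

Together with Step 1, this proves the lower bound. The last assertion follows from Theorem 2. ∎

## 6 Abstract Parabolic Systems

We now show that the upper Lipschitz bounds in A2 hold for parabolic systems, uniformly in the Galerkin level and in the sampling interval. Let $V\hookrightarrow H\hookrightarrow V^*$ be a Gelfand triple of complex Hilbert spaces, and consider

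$$
\langle\dot x,\psi\rangle+a(q;x,\psi)=u(t)\langle\mathsf B(q),\psi\rangle\quad(\psi\in V),\qquad x(0)=0,\qquad y=\mathsf Cx .
$$

We assume the following, uniformly over $q,q'\in Q$. The first three conditions are those of [2].

**B1. (Boundedness)** $|a(q;\phi,\psi)|\le C\|\phi\|_V\|\psi\|_V$.

**B2. (Coercivity)** $\operatorname{Re}a(q;\psi,\psi)+\lambda_0|\psi|_H^2\ge c\|\psi\|_V^2$ for some real $\lambda_0$.

**B3. (Continuity)** $|a(q;\phi,\psi)-a(q';\phi,\psi)|\le C|q-q'|\,\|\phi\|_V\|\psi\|_V$.

**B4. (Input and output)** The map $\mathsf B:Q\to V^*$ is Lipschitz, and $|\mathsf C\psi|^2\le C|\psi|_H\|\psi\|_V$.

Restricting the equation to a finite dimensional subspace $V^N\subset V$ gives the output $y^N(t;q)$. We write $V^\infty=V$ and $y^\infty=y$. For a zero-order hold input, $u=u_k$ on $[k\tau,(k+1)\tau)$, the samples $y(k\tau;q)$ and $y^N(k\tau;q)$ are the discrete-time outputs of [2].

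We use the standard resolvent method [8, 16]. Let $\lambda_1=|\lambda_0|+1$. By B1 and B2, the numbers $a(q;\psi,\psi)+\lambda_1|\psi|_H^2$ lie in a sector $|\arg z|\le\gamma<\pi/2$. Fix $\vartheta\in(\pi/2,\pi-\gamma)$ and let $\Gamma=\{\lambda_1+re^{\pm\mathrm i\vartheta}:r\ge0\}$. For $z\in\Gamma$ put

$$
b_z(\phi,\psi)=z(\phi,\psi)_H+a(q;\phi,\psi),\qquad\|\psi\|_z^2=|z||\psi|_H^2+\|\psi\|_V^2 .
$$

Because $\vartheta+\gamma<\pi$,

$$
|b_z(\psi,\psi)|\ge c\|\psi\|_z^2,\qquad|b_z(\phi,\psi)|\le C\|\phi\|_z\|\psi\|_z.\tag{15}
$$

Let $x_z^N\in V^N$ solve $b_z(x^N_z,\psi)=\langle\mathsf B(q),\psi\rangle$ for all $\psi\in V^N$, and write $x_z=x_z^\infty$. Then $y^N$ is the convolution of $u$ with the kernel $(2\pi\mathrm i)^{-1}\int_\Gamma e^{zt}\,\mathsf Cx_z^N\,dz$. Let $x_z^*\in V$ solve $b_z(\psi,x_z^*)=\mathsf C\psi$ for all $\psi\in V$, and put $E_N(\phi)=\inf_{\psi\in V^N}\|\phi-\psi\|_z$.

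**Theorem 4.** *Assume B1–B4 and fix $T,U>0$. For $|u|\le U$, $0\le t\le T$ and all $N\le\infty$,*

$$
|y^N(t;q)-y^N(t;q')|\le C|q-q'|,\qquad|y(t;q)-y^N(t;q)|\le C\int_\Gamma E_N(x_z)E_N(x_z^*)\frac{|dz|}{|z|}.
$$

*Proof.* By (15), $\|x_z^N\|_z\le C$. Subtracting the equations for $q$ and $q'$ and using B3 and B4 gives $\|x_z^N(q)-x_z^N(q')\|_z\le C|q-q'|$. Assumption B4 also gives $|\mathsf C\psi|\le C|z|^{-1/4}\|\psi\|_z$. On $\Gamma$ we have $\int_0^T|e^{zt}|\,dt\le C/|z|$. The first bound now follows because $|z|^{-5/4}$ is integrable on $\Gamma$.

By Galerkin orthogonality, $\mathsf C(x_z-x_z^N)=b_z(x_z-x_z^N,\,x_z^*-\psi)$ for every $\psi\in V^N$. Orthogonality and (15) also give $\|x_z-x_z^N\|_z\le CE_N(x_z)$. Hence $|\mathsf C(x_z-x_z^N)|\le CE_N(x_z)E_N(x_z^*)$, and the second bound follows in the same way. ∎

## 7 Application to the Transdermal Transport of Alcohol

Let $Q\subset(0,\infty)^2$ be a compact rectangle with nonempty interior. In this section $q_1$ and $q_2$ again denote the coordinates of $q$. The system (1)–(2) corresponds to $H=L^2(0,1)$, $V=H^1(0,1)$ and

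$$
a(q;\phi,\psi)=q_1\int_0^1\phi'\bar\psi'\,d\eta+\phi(0)\bar\psi(0),\qquad\langle\mathsf B(q),\psi\rangle=q_2\bar\psi(1),\qquad\mathsf C\psi=\psi(0).
$$

Assumptions B1–B4 follow from the inequality $\sup|\psi|^2\le C|\psi|_H\|\psi\|_V$. The output is linear in $q_2$, so A3 holds.

Let $V^N$ be the linear splines on the uniform mesh of width $1/N$. The same inequality and (15) give $\|x_z\|_z\le C|z|^{-1/4}$. Since $q_1x_z''=zx_z$, it follows that $|x_z''|_H\le C|z|^{1/4}$. Both bounds also hold for $x_z^*$.

For $|z|\le N^2$, spline interpolation gives $E_N(x_z)E_N(x_z^*)\le CN^{-2}|z|^{1/2}$. For $|z|>N^2$, approximation by zero bounds this product by $C|z|^{-1/2}$. Theorem 4 yields

$$
\sup_{q\in Q,\ t\le T}|y(t;q)-y^N(t;q)|\le C/N.\tag{16}
$$

It remains to prove the lower bound in (4).

### 7.1 Identifiability and Stability

Write the impulse response as $q_2g(t;q_1)$. Let $S(t;p)=\int_0^tg(r;p)\,dr$, with $S=0$ for $t\le0$.

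**Lemma 4.** *The functions $g$ and $\partial_pg$ are jointly continuous. For any $0<t<t'$, the map $q\mapsto\big(q_2S(t;q_1),\,q_2S(t';q_1)\big)$ is injective on $(0,\infty)^2$ and has a nonsingular Jacobian.*

*Proof.* Solving the Laplace transform of (1) shows that $g(\cdot\,;p)$ has transform $1/D$, where

$$
D(z;p)=\cosh\sqrt{z/p}+p\sqrt{z/p}\,\sinh\sqrt{z/p}.
$$

This is an entire function of order $1/2$ with $D(0)=1$. Its zeros are eigenvalues of the system, and they are negative because the form $a$ is symmetric and positive. They are $-\mu_j=-p\omega_j^2$, where

$$
\cos\omega_j=p\omega_j\sin\omega_j,\qquad(j-1)\pi<\omega_j<(j-\tfrac12)\pi .
$$

The derivative of $\cos\omega-p\omega\sin\omega$ at $\omega_j$ is $-(1+p+p^2\omega_j^2)\sin\omega_j\neq0$, so the zeros are simple. Implicit differentiation gives

$$
\beta_j:=\partial_p\log\mu_j=\frac{1-p+p^2\omega_j^2}{p(1+p+p^2\omega_j^2)}.
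$$

The numerator equals $(1-\sin\omega_j\cos\omega_j/\omega_j)/\sin^2\omega_j$, which is positive. Thus $0<\beta_j<1/p$.

By Hadamard's factorization theorem,

$$
\frac1D=\prod_j\frac{\mu_j}{z+\mu_j},\qquad\partial_p\frac1D=\frac zD\sum_j\frac{\beta_j}{z+\mu_j}.\tag{17}
$$

On the imaginary axis both expressions decay faster than any power, locally uniformly in $p$. Fourier inversion gives the continuity assertion.

By (17), $g$ is the density of a sum of independent exponential variables with rates $\mu_j$; that is, it is a Pólya frequency function [14]. The means of these variables are summable, so $S(t)>0$ for every $t>0$. Log-concavity is preserved by convolution and by pointwise limits, so $S$ is log-concave in $t$.

The second identity in (17) says that $\partial_pS=g*w$, where $w(r)=\sum_j\beta_je^{-\mu_jr}$. This function is integrable, with $w'<0$ on $(0,\infty)$. By Tonelli's theorem,

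$$
\partial_p\log S(t;p)=\int_0^\infty(-w'(r))\Big(1-\frac{S(t-r;p)}{S(t;p)}\Big)dr .
$$

Log-concavity gives $S(t-r)/S(t)\le S(t'-r)/S(t')$. The inequality is strict for $t<r<t'$, where only the left side vanishes. Hence

$$
\partial_p\log\frac{S(t';p)}{S(t;p)}<0 .
$$

The ratio of the two coordinates of the map therefore determines $q_1$, with nonzero derivative. Either coordinate then determines $q_2$. ∎

A *design* consists of $n$, $\tau$ and the held input values $u_0,\dots,u_{n-1}$. Its output map is $y(q)=(y(k\tau;q))_{k=1}^n$. For fixed $T,U,\alpha>0$, let $\mathcal D$ be the class of designs with

$$
n\tau\le T,\qquad0\le u_k\le U,\qquad\tau\sum_{k=0}^{n-2}u_k\ge\alpha .
$$

The last condition requires a minimal exposure before the penultimate observation. No smoothness of the input is assumed.

**Theorem 5.** *(a) Let $u_j$ be the first nonzero input value of a design. The output map is injective on $Q$ if and only if $n\ge j+2$. For any error density, this is also necessary and sufficient for every $P_0\in\mathcal P(Q)$ to be identifiable.*

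*(b) There are $\kappa$ and $L$, depending only on $Q,T,U,\alpha$, such that $y/\sqrt n$ satisfies (4) for every design in $\mathcal D$.*

*Proof.* (a) The first $j$ samples vanish. The next two are

$$
u_jq_2S(\tau;q_1),\qquad u_jq_2S(2\tau;q_1)+(u_{j+1}-u_j)q_2S(\tau;q_1).\tag{18}
$$

By Lemma 4 they determine $q$. If $n\le j+1$, at most one coordinate of $y$ is nonzero, and a continuous real function on a rectangle is not injective.

Injectivity implies identifiability by the proof of Theorem 1(a). Without injectivity, two Dirac measures give the same observation law.

(b) The upper bound is Theorem 4. For the lower bound, let $\mathcal R\subset C[0,T]$ consist of the difference quotients

$$
\frac{q_2g(\cdot\,;q_1)-q_2'g(\cdot\,;q_1')}{|q-q'|},\qquad q\ne q'\text{ in }Q,
$$

together with the derivatives of $q\mapsto q_2g(\cdot\,;q_1)$ in unit directions at points of $Q$. This map is $C^1$ with values in $C[0,T]$, so $\mathcal R$ is compact. By Lemma 4,

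$$
\text{for }r\in\mathcal R,\text{ the function }t\mapsto\textstyle\int_0^tr\text{ has at most one zero in }(0,T].\tag{19}
$$

Suppose no positive $\kappa$ exists. Then there are designs $(n_l,\tau_l,u^l)\in\mathcal D$ and functions $r_l\to r$ in $\mathcal R$ with

$$
\frac1{n_l}\sum_{k=1}^{n_l}(r_l*u^l)(k\tau_l)^2\to0.\tag{20}
$$

First suppose a subsequence of $n_l$ is constant. Since $\tau_l\ge\alpha/(Un_l)$, a further subsequence of designs converges to a design in $\mathcal D$. All samples of $r*u$ vanish for the limit design, and its first nonzero input has index $j\le n-2$. The triangular form (18) gives $\int_0^\tau r=\int_0^{2\tau}r=0$, contradicting (19).

Otherwise $n_l\to\infty$. Extend $u^l$ by zero to $[0,T]$. Along a subsequence, $n_l\tau_l\to T_*\ge\alpha/U$ and $u^l\to u$ weak-$*$ in $L^\infty(0,T)$, with $\int_0^{T_*}u\ge\alpha$. The functions $r_l*u^l$ are equicontinuous and converge pointwise, hence uniformly, to $r*u$. By (20), $r*u=0$ on $[0,T_*]$.

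Titchmarsh's convolution theorem [17] states that in this situation $r=0$ a.e. on $(0,t_1)$ and $u=0$ a.e. on $(0,t_2)$, for some $t_1,t_2\ge0$ with $t_1+t_2\ge T_*$. Since $t_2<T_*$, we have $t_1>0$. This again contradicts (19). ∎

### 7.2 The Optimal Rate

Let the subjects have arbitrary designs in $\mathcal D$, with $\min_in_i\ge c_0n$ for a fixed $c_0>0$. Let $\hat P_M^N$ maximize $\mathcal L^N$ over the probability measures on a regular $\sqrt M\times\sqrt M$ grid in $Q$. This is the estimator computed in [2].

**Theorem 6.** *(a) If $n$ is bounded and $\varphi$ is continuous and positive, then $\rho(\hat P_M^N,P_0)\to0$ almost surely along any sequences $M,N\to\infty$ as $m\to\infty$.*

*(b) For Gaussian errors, the minimax Prohorov risk has order $\Psi(m^{-1/4},\sigma/\sqrt n)$, uniformly in $m\ge2$, $n$, $\sigma$ and the designs. It is attained by $\hat P_M^N$ whenever $M\ge\sqrt m$ and $N\ge m^{1/4}$. For fixed $\sigma$ and $m\ge16$, it has the order $R(m,n)$ in (3).*

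*Proof.* By (16), $\hat P_M^N$ is an $h$-approximate MLE with

$$
h=C\max\{m^{-1/4},M^{-1/2},N^{-1}\},
$$

provided this number is less than $1$.

For bounded $n$, the output maps of designs in $\mathcal D$ form a compact set, and they are injective by Theorem 5. Thus A1 holds, and (a) follows from Theorem 1(a).

Theorems 4 and 5 give A2, and A3 was noted above. For large $m$, replacing $m^{-1/4}$ by $Cm^{-1/4}$ changes $\Psi$ by a bounded factor. For bounded $m$ the upper bound is trivial. Theorems 2 and 3 therefore give the first two assertions of (b).

Finally, fix $\sigma$. If $n\le\log m$, then $K$ has order $\log m/\log(2(\log m)/n)$, and $\log(2+K)$ has order $\log\log m$. If $n>\log m$, then $K$ has order $\sqrt{n\log m}$, and $\log(2+K)$ has order $\log n$. The quantity $\log n/\sqrt{n\log m}$ reaches order $m^{-1/4}$ at $n=\sqrt m\log m$. This gives (3). ∎

For fixed $n$ and $\sigma$, much coarser discretizations suffice. If $M$ and $N$ grow like any positive powers of $m$, then $\ell$ has order $\log m$, and Theorem 2 still gives the optimal rate $(\log\log m)^2/\log m$.

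## 8 Discussion and Concluding Remarks

The consistency theorem and the approximation theorem of [2] have been strengthened to a single finite sample bound for the estimator that is actually computed. For Gaussian errors, no estimator improves on its rate by more than a constant factor. In the transdermal model, identifiability follows from the equation and need not be assumed.

Formula (3) also bears on study design. With few observations per subject, recruiting more subjects reduces the worst-case error only logarithmically. Denser sampling gives a polynomial improvement until $n$ has order $\sqrt m\log m$. Beyond that point, the risk has the same order as if every subject's parameters were observed exactly.

The matching bounds assume independent Gaussian errors of known variance and comparable numbers of observations across subjects. For other error densities, Theorem 1(b) is only an upper bound. The constant $\kappa$ in Theorem 5 comes from compactness and is not explicit. The stated sizes of $M$ and $N$ are sufficient, and we do not claim that they are necessary.
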